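\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ad}{Ad}
\def\M{{\mathcal M}}
\def\D{{\mathcal D}}
\def\C{{\mathcal C}}
\def\bM{{\mathbf M}}
\def\sU{{\mathsf U}}
\def\sV{{\mathsf V}}
\def\f{\varphi}
\def\e{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{On the chemical potential of finite index bimodules\\ and the half-Landauer bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Longo's bound $\frac12kT\log 2$ for the free energy of a finite index channel between factors rests on a Hamiltonian that is singled out by functoriality and by one further symmetry condition. He raised the possibility that this condition is redundant, that is, that the category of all finite index bimodules has no non-trivial chemical potential. We show that it has one, even when energy is also required to be additive over independent systems. An explicit example is obtained by counting bimodules weakly contained in the identity. It yields functorial Hamiltonians for which the optimal constant in the bound is any prescribed number in $[0,\frac12]$. We then find all index values at which functoriality and additivity determine the Hamiltonian, for factors with separable predual: they are the numbers $4\cos^2(\pi/n)$ with $n$ odd. At every other Jones index there is an irreducible endomorphism of a non-injective type $III_1$ factor whose free energy takes any real value as the Hamiltonian varies.
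\end{abstract}

\section{Introduction}
A quantum channel between infinite systems comes with no prescribed dynamics, so a lower bound for its free energy is only as canonical as the Hamiltonian used to define it. In \cite{L18}, Longo attaches a Hamiltonian to every finite index bimodule by modular theory. For a channel $\alpha$ between factors, of index $d(\alpha)^2$, the resulting free energy satisfies $-F_\alpha=kT\log d(\alpha)$. Jones' theorem then gives
\begin{equation}\label{half}
-F_\alpha\ \geq\ \tfrac12\,kT\log 2\qquad\text{if } d(\alpha)>1,
\end{equation}
one half of Landauer's value. This paper determines how much of that conclusion follows from the functorial properties of the Hamiltonian.

\subsection{The chemical potential}
Two functorial Hamiltonians differ by a real grading of the irreducible bimodules, called a chemical potential. Longo removes this freedom by an additional symmetry condition \cite[Prop.\ 2.4]{L18}, and remarks that a non-trivial chemical potential defined on \emph{all} finite index bimodules might not exist. In that case the condition could be dropped, and \eqref{half} would hold for every functorial Hamiltonian. Chemical potentials on particular tensor categories appear in \cite{L01}, and the recent paper \cite{LP} keeps the chemical potential of a sector as a free parameter. We know of no work that settles the global question.

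The question needs one precision. For $II_1$ factors, the ratio of the left and right von Neumann dimensions is a well known grading \cite{V08,Pe}, and one could extend it by zero to the other types. But this grading assigns free energy to invertible bimodules, and it disappears when an idle type $III$ system is placed next to the given one. We exclude such examples by requiring energy to be additive over independent systems, as it is for Longo's Hamiltonian. We call a functorial Hamiltonian with this property \emph{admissible}.

\subsection{Results}
All factors are assumed to have separable predual. For an irreducible finite index bimodule $X$, let $a(X)$ be the dimension of the part of $X\bar X$ that is weakly contained in the identity bimodule. We prove that
\[
\mu_0(X)=\tfrac12\log\frac{a(X)}{a(\bar X)}
\]
is a non-trivial chemical potential. It gives admissible Hamiltonians, indexed by $0\le s\le1$, for which the sharp form of \eqref{half} is $-F_\alpha\geq\frac{1-s}{2}kT\log2$ (Theorem \ref{bound}). So no positive bound follows from admissibility, even if one also postulates that $-F_\alpha\geq0$ for all channels between factors.

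Our second result is the exact range of uniqueness (Theorem \ref{range}):
\begin{quote}
\emph{All admissible Hamiltonians agree on all bimodules of index $\lambda$ over factors if and only if the Jones index value $\lambda$ is $4\cos^2(\pi/n)$ with $n$ odd.}
\end{quote}
The potential $\mu_0$ deals with $\lambda=2,3$. For the other values we construct a potential that measures the net number of copies of a rigid tensor factor which a bimodule destroys. This second construction uses the axiom of choice. The factors in all our examples are non-injective.

\subsection{Underlying mathematical context}
The first construction is close to the theory of approximately inner bimodules, due to Popa and developed in \cite{CJP}. Our test example is of the kind used by Connes for his invariant $\chi(M)$ \cite{Co}, and the ratio $a(X)/a(\bar X)$ behaves like the modular function of a Hecke pair \cite{BC}.

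The second construction is modelled on the flow index of \cite{GNVW}, with lattice sites replaced by tensor factors in the spirit of \cite{OP}. It needs an auxiliary rigid subfactor. We build one by Popa's amalgamated free product method \cite{P93}, and control its bimodules along the lines of \cite{IPP,V09,FV,FR}.

\section{Bimodules and chemical potentials}
Outside the Appendix, bimodules are finite index bimodules over factors unless stated otherwise. We write $XY$ for the relative tensor product, $\times$ for the corresponding product of intertwiners, $X\otimes Y$ for the external tensor product, and $1=1_M$ for $L^2(M)$. The dimension $d(X)$ is the square root of the minimal index. Two bimodules \emph{meet} if they have a common irreducible summand.

We use Frobenius reciprocity and the standard traces freely \cite{LR}. The trace on $\End(X)$ is normalised so that $\tr p=d(pX)/d(X)$ for a projection $p$, and $\tr_Y:\End(XY)\to\End(X)$ is the unital partial trace.

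\subsection{Admissible evolutions}
An \emph{admissible evolution} assigns to each $N$--$M$ bimodule $X$, and faithful normal states $\f$ of $N$ and $\psi$ of $M$, a continuous one parameter unitary group $\sV^X(\f|\psi)$ on $X$. This group must implement $\sigma^\f$ on the left action and $\sigma^\psi$ on the right action, and satisfy:
\begin{itemize}
\item[$(a)$] $\sV_t^{XY}(\f_1|\f_3)=\sV_t^X(\f_1|\f_2)\times\sV_t^Y(\f_2|\f_3)$;
\item[$(b)$] $\sV_t^{\bar X}(\psi|\f)=\overline{\sV_t^X(\f|\psi)}$;
\item[$(c)$] $\sV$ commutes with intertwiners, and is unchanged when $(N,\f)$ and $(M,\psi)$ are replaced by isomorphic pairs;
\item[$(d)$] $\sV_t^{X\otimes X'}(\f\otimes\f'|\psi\otimes\psi')=\sV_t^X(\f|\psi)\otimes\sV_t^{X'}(\f'|\psi')$.
\end{itemize}
Longo's evolution is $\sU_t^X(\f|\psi)=d(X)^{it}\Delta_X(\f|\psi)^{it}$, where $\Delta_X$ is the spatial derivative formed with the minimal expectation. It satisfies $(a)$--$(c)$ by \cite[Thm.\ 2.3]{L18}. It satisfies $(d)$ because each of its ingredients is multiplicative under $\otimes$.

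A \emph{chemical potential} will be a real function $\mu$ on the equivalence classes of irreducible bimodules such that
\begin{equation}\label{chem}
\begin{gathered}
\mu(Z)=\mu(X)+\mu(Y)\quad\text{if }Z\subset XY,\\
\mu(X\otimes Y)=\mu(X)+\mu(Y),\qquad \mu(X)=0\quad\text{if }d(X)=1 .
\end{gathered}
\end{equation}
In particular $\mu(\bar X)=-\mu(X)$. On any bimodule $H$, let $\mu_H$ be the operator equal to $\mu(X)$ on the $X$-isotypic part.

\begin{proposition}\label{class}
The admissible evolutions are exactly the $\sV_t^H=e^{it\mu_H}\sU_t^H$, with $\mu$ a chemical potential.
\end{proposition}
\begin{proof}
These evolutions are clearly admissible. Conversely, an admissible $\sV$ is determined by its values on irreducible $X$, where $\sV_t^X(\f|\psi)=e^{it\mu(X;\f,\psi)}\sU_t^X(\f|\psi)$ for a real number $\mu(X;\f,\psi)$. By $(a)$, $(c)$ and $(d)$, these numbers are additive for both products. We must show that they do not depend on the states and vanish if $d(X)=1$.

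Put $c(\f,\psi)=\mu(1_M;\f,\psi)$, so that $c(\f,\psi)=-c(\psi,\f)$. For an automorphism $\theta$ of $M$, the number $b(\theta)=\mu({}_\theta1_M;\psi,\psi)$ is then independent of $\psi$. It is invariant under conjugacy and additive under $\otimes$.

We claim that $b=0$. Represent $M$ on $K=L^2(M)\otimes\ell^2(\mathbb Z)$ so that the shift $u$ implements $\theta$. Fix a unit vector $\eta$, let $r_n=1-n^{-2}$ for $n\geq1$, and put
\[
\xi_n=(1-r_n^2)^{1/2}\sum_{j\geq0}r_n^j\,\eta\otimes\delta_j .
\]
Then $(\xi_n,u\xi_n)=r_n$, and
\[
(\xi_n,\xi_{n+1})^2=1-\Big(\frac{r_{n+1}-r_n}{1-r_nr_{n+1}}\Big)^2=1-O(n^{-2}).
\]
By the first relation, $\bigotimes u$ is defined on $\bigotimes(K,\xi_n)$, and implements an automorphism $\Theta$ of the factor $\bigotimes M$. By the second, shifting the sequence $(\xi_n)$ does not change this Hilbert space. So $\theta\otimes\Theta$ is conjugate to $\Theta$, and $b(\theta)=0$.

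By $(c)$ we now have $0=\mu({}_\theta1;\psi\theta,\psi)=c(\psi\theta,\psi)+b(\theta)$. Thus $c$ vanishes on pairs of conjugate states. With $\omega=\f^{\otimes\infty}\otimes\psi^{\otimes\infty}$, the states $\f\otimes\omega$ and $\psi\otimes\omega$ are conjugate. Hence $c=0$ by $(d)$, and $\mu$ does not depend on the states by $(a)$.

Finally, if $d(X)=1$ and $P$ is of type $III$, then $X\otimes1_P$ comes from an isomorphism. So $\mu(X)=0$ by $(c)$ and $(d)$.
\end{proof}

We shall pass from bimodules to endomorphisms as follows. Given a finite set $\Sigma$ of factors, let $\M_\Sigma$ be the tensor product of a type $III_1$ factor with an infinite tensor power of each $N\in\Sigma$, formed with a fixed faithful normal state. Then $\M_\Sigma$ is of type $III_1$, and we fix isomorphisms $N\otimes\M_\Sigma\simeq\M_\Sigma$ for $N\in\Sigma$. For an irreducible bimodule $X$ over members of $\Sigma$, they give
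\begin{equation}\label{endo}
X\otimes1_{\M_\Sigma}\simeq{}_{\rho_X}L^2(\M_\Sigma)
\end{equation}
with $\rho_X$ an irreducible endomorphism. By \eqref{chem}, $X$ and $\rho_X$ have the same chemical potentials. They also have the same dimension.

\subsection{Cosets}
Let $\D$ be a class of bimodules closed under finite sums, sub-bimodules, conjugates and relative tensor products, and containing the identity bimodules of the factors concerned. Let $[H]$ be the largest sub-bimodule of $H$ that belongs to $\D$, and $p_H$ the projection onto it. By Frobenius reciprocity, $[DH]=D[H]$ for $D\in\D$.

Irreducible bimodules $E,E'$ with the same right algebra lie in the same \emph{coset} if $E'\subset DE$ for some $D\in\D$, or equivalently if $[E'\bar E]\neq0$. For a coset $e$, let $H_e$ be the sum of the irreducible sub-bimodules of $H$ lying in $e$, and $p_{H,e}$ the projection onto it.

\begin{lemma}\label{coset}
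The number $w(e)=d(E)^2/d([E\bar E])$ does not depend on $E\in e$. For every $H$ with the same right algebra as $E$,
\[
w(e)\tr_{\bar E}(p_{H\bar E})=p_{H,e},\qquad\text{hence}\qquad w(e)\,d([H\bar E])=d(H_e)\,d(E).
\]
\end{lemma}
\begin{proof}
By naturality of the partial trace, we may take $H$ irreducible. Then $\tr_{\bar E}(p_{H\bar E})$ is the scalar
\[
t(H,E)=\frac{d([H\bar E])}{d(H)d(E)},
\]
which is symmetric in $H,E$ and vanishes unless $H\in e$. Since $p_{DH\bar E}=1_D\times p_{H\bar E}$, we have $t(H',E)=t(H,E)$ for every irreducible $H'\subset DH$. So $t$ is constant on $e\times e$.
\end{proof}

\subsection{An explicit chemical potential}
We write $H\prec K$ for weak containment of $N$--$M$ bimodules, viewed as representations of $N\otimes_{\max}M^{o}$. It is preserved by conjugation and by relative tensor products \cite{AD}.

\begin{lemma}\label{weak}
\emph{(i)} For any factor $P$, $H\prec K$ if and only if $H\otimes1_P\prec K\otimes1_P$.

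\emph{(ii)} If $Z$ is an irreducible $M$--$M$ bimodule and $1_M\prec Z$, then $Z\prec1_M$.
\end{lemma}
\begin{proof}
(i) One direction follows by restriction. For the other, let $H\prec K$ and $\xi\in H$. The functional $\omega_\xi$ on $N\odot M^o$ is a pointwise limit of finite sums $\omega_i$ of vector functionals of $K$. Taking convex combinations, we may assume that the restrictions to $N$ and to $M^o$ converge in norm.

Let $\eta\in L^2(P)$. Then $\omega_i\otimes\omega_\eta\to\omega_{\xi\otimes\eta}$ on $(N\odot P)\odot(M\odot P)^o$, and both marginals converge in norm. By Kaplansky's theorem and the Schwarz inequality, the convergence extends to $(N\otimes P)\odot(M\otimes P)^o$. As the vectors $\xi\otimes\eta$ are total, the claim follows.

(ii) By (i) we may assume that $M$ is of type $III$ and $Z={}_\rho L^2(M)$. The hypothesis says that $\rho(x)y\mapsto xy$, for $x\in M$ and $y\in M'$, defines a representation of $C^*(\rho(M),M')$. Extend it to a representation $\pi$ of $C^*(M,M')$ on a larger space. Thus $\pi(\rho(x)y)v=vxy$ for an isometry $v$.

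Let $r\in\Hom(\mathrm{id},\rho\bar\rho)$ and $\bar r\in\Hom(\mathrm{id},\bar\rho\rho)$ solve the conjugate equations, and put $T=\pi(r^*)v$. Then
\[
T\bar\rho(x)y=\pi(xy)T,\qquad T\bar r=\pi\big(r^*\rho(\bar r)\big)v\neq0 .
\]
Since $\bar Z$ is irreducible, it is a subrepresentation of $\pi$. Hence $\bar Z\prec1_M$, and so $Z\prec1_M$.
\end{proof}

In this subsection, $\D$ is the class of $M$--$M$ bimodules weakly contained in $1_M$, with $M$ any factor. For irreducible $X$ put
\[
a(X)=d([X\bar X]),\qquad\kappa(X)=a(X)/a(\bar X).
\]

\begin{theorem}\label{mu0}
$\mu_0=\frac12\log\kappa$ is a chemical potential, and $|\mu_0(X)|\leq\log d(X)$.
\end{theorem}
\begin{proof}
The bound follows from $1\leq a(X)\leq d(X)^2$, and it gives $\mu_0(X)=0$ when $d(X)=1$. By Lemma \ref{weak}(i) and restriction, $Z\otimes Z'=(Z\otimes1)(1\otimes Z')$ lies in $\D$ if and only if both $Z$ and $Z'$ do. Hence $a(X\otimes Y)=a(X)a(Y)$.

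Next we show that left and right cosets coincide. Let $X,X'$ be irreducible $N$--$M$ bimodules with $[X'\bar X]\neq0$. Then $X'\prec X$, so
\[
1_M\subset\bar X'X'\prec\bar XX' .
\]
An irreducible representation weakly contained in a finite direct sum is weakly contained in one of the summands. So $[\bar XX']\neq0$ by Lemma \ref{weak}(ii). The converse is symmetric.

Put $\omega(H)=d([H])$, and let $e$ be the coset of $X$. For every $N$--$M$ bimodule $H$, Lemma \ref{coset} applied to $X$ and to $\bar X$ now gives
\[
\omega(H\bar X)=\frac{a(X)}{d(X)}\,d(H_e),\qquad
\omega(\bar XH)=\frac{a(\bar X)}{d(X)}\,d(H_e).
\]
We obtain the KMS type identity $\omega(H\bar X)=\kappa(X)\,\omega(\bar XH)$. If $Z\subset XY$, three applications of it give
\[
\omega(Z\bar Y\bar X)=\kappa(X)\kappa(Y)\kappa(\bar Z)\,\omega(Z\bar Y\bar X).
\]
Since $1\subset Z\bar Y\bar X$, the left side is non-zero. Thus $\kappa(Z)=\kappa(X)\kappa(Y)$.
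\end{proof}

\begin{proposition}\label{example}
For each integer $n\geq2$ there is an irreducible bimodule $X$ of index $n$ with $\mu_0(X)=-\log d(X)$.
\end{proposition}
\begin{proof}
Let $\theta$ permute the generators of $\mathbb F_n$ cyclically. Let $\beta$ act on $R=\bigotimes M_n(\mathbb C)$ by conjugation with the cyclic shift matrix at every site. Then $\gamma=\theta\otimes\beta$ defines an outer action of $\mathbb Z_n$ on $N=L(\mathbb F_n)\otimes R$. Put $M=N\rtimes\mathbb Z_n$ and $X={}_NL^2(M)_M$. The bimodule $X\bar X$ is the sum of the powers of $\gamma$, and $\bar XX$ is the sum of the dual automorphisms.

Let $u_j$ be the matrix $\mathrm{diag}(e^{2\pi il/n})_l$ at the $j$-th site. Then $\Ad u_j$ converges on $M$ to a generator of the dual action. Hence $a(\bar X)=n$.

Suppose that ${}_{\gamma^l}1\prec1$ with $0<l<n$. Restricting to $L(\mathbb F_n)$ and composing with $\theta^{-l}$, we get $1\prec{}_{\theta^{-l}}1$. So the conjugation action of $\mathbb F_n$ on a non-trivial coset in $\mathbb F_n\rtimes\mathbb Z_n\simeq\mathbb Z*\mathbb Z_n$ has almost invariant $\ell^2$-vectors. This is impossible, as its stabilisers are cyclic and $\mathbb F_n$ is not amenable. Hence $a(X)=1$.
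\end{proof}

\subsection{The flux of a tensor factor}
Let $W$ be an $M_1$--$M_2$ bimodule over $II_1$ factors, and let $D_i\subset M_i$ be von Neumann subalgebras. We write $D_1\preceq_WD_2$ if $W$ has a non-zero $D_1$--$D_2$ sub-bimodule of finite dimension over $D_2$.

\begin{theorem}\label{rigid}
Let $\lambda\geq4$, or let $\lambda=4\cos^2(\pi/n)$ with $n\geq8$ even. There is an irreducible inclusion $A\subset B$ of non-injective $II_1$ factors, of index $\lambda$, such that:
\begin{itemize}
\item[\rm(R1)] for each irreducible $A$--$A$ bimodule $U$, the only invertible summand of $\bar UU$ is $1_A$;
\item[\rm(R2)] for each irreducible $A$--$B$ bimodule $V$, $V\bar V$ has a non-invertible irreducible summand;
\item[\rm(R3)] for all $II_1$ factors $P,P'$, each irreducible $(A\otimes P')$--$(A\otimes P)$ bimodule $W$ either has the form $U\otimes Y$, with $U$ an $A$--$A$ bimodule, or satisfies $A\preceq_WP$.
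\end{itemize}
\end{theorem}
The proof is given in the Appendix. We fix such an inclusion and put $X_0={}_AL^2(B)_B$. Up to Proposition \ref{flux}, all bimodules are over $II_1$ factors.

Now let $\D$ be the class of finite sums of bimodules $U\otimes Y$ between factors $A\otimes P$, each taken with its given decomposition. A \emph{chart} of a factor $M$ is an irreducible $(A\otimes P)$--$M$ bimodule, for some $P$. A \emph{place} of $M$ is a coset of charts. Informally, a place is a copy of $A$ that splits off $M$ up to finite index, and $w(e)$ is its multiplicity.

We need three more terms.
\begin{itemize}
\item An $(A\otimes P)$--$(A\otimes P)$ bimodule is \emph{pointed} if $U$ is invertible in each of its irreducible summands of the form $U\otimes Y$.
\item A chart $E$ is \emph{tame} if $E\bar E$ is pointed. The irreducible summands of any $(1\otimes Y)E$ are then tame too.
\item A chart $E$, viewed as an inclusion $A\otimes P\subset M^t$, is \emph{saturated} if $P=A'\cap M^t$. The $A$-central vectors of $E\bar E=L^2(M^t)$ then lie in $L^2(P)$. So the only summand of $E\bar E$ of the form $1\otimes Y$ is one copy of the identity.
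\end{itemize}
Replacing $P$ by the factor $A'\cap M^t$ writes any chart as $E=(1\otimes Y)E_0$ with $E_0$ saturated. If $E$ is tame, so is $E_0\subset(1\otimes\bar Y)E$.

\begin{lemma}\label{indep}
Let $E$ be a saturated chart and $F$ a tame chart of $M$, at different places. Then $F\bar E(U_0\otimes1)E\bar F$ is pointed for every $A$--$A$ bimodule $U_0$.
\end{lemma}
\begin{proof}
Let $U\otimes Y$ be an irreducible summand. There is an irreducible $W_1\subset F\bar E$ such that $W_1(U_0\otimes1)E$ meets $(U\otimes Y)F$. Let $A\otimes P$ be the left algebra of $E$. As the places differ, $W_1\notin\D$, so $A\preceq_{W_1}P$ by (R3).

Write $W_1=(1\otimes Y_1)W$ with $W$ saturated. The left copy of $A$ has factorial relative commutant in $(A\otimes P)^t$ and intertwines into $P$. By \cite[Prop.\ 12]{OP}, it is unitarily conjugate into $P^s$ for some decomposition $(A\otimes P)^t=A^r\otimes P^s$. Its relative commutant is then $A^r\otimes P_1$, with $P_1=A'\cap P^s$. Thus $W=J\otimes W'$, where $J$ is an invertible $A^r$--$A$ bimodule and $W'$ is an $(A\otimes P_1)$--$P$ bimodule. It follows that
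\[
W(U_0\otimes1)=(1\otimes Y_2)W,\qquad \bar WW=1\otimes\bar W'W',
\]
with $Y_2=JU_0\bar J\otimes1_{P_1}$. Since $E$ is saturated, the second identity gives
\[
\End(WE)\simeq\Hom(\bar WW,E\bar E)=\mathbb C .
\]

So $WE$ is irreducible, and $(1\otimes Y_1Y_2)WE$ meets $(U\otimes Y)F$. Therefore $WE\subset(U\otimes\bar Y_2\bar Y_1Y)F$. On the other hand, $F\subset W_1E=(1\otimes Y_1)WE$. Hence $F\subset(U\otimes Y_3)F$ for some $Y_3$, that is, $F\bar F$ meets $U\otimes Y_3$. As $F$ is tame, $U$ is invertible.
\end{proof}

Put $\chi(e)=1$ if the place $e$ contains a tame chart, and $\chi(e)=0$ otherwise. Let $X$ be an $N$--$M$ bimodule, and let $E\in e$ and $F\in f$ be charts of $N$ and $M$. Define
\begin{equation}\label{mass}
m_X(e,f)=w(e)w(f)\tr(p_{EX\bar F})=w(e)\tr(p_{EX,f}),
\end{equation}
where the equality is Lemma \ref{coset}. The last expression does not involve $F$. The middle one gives $m_X(e,f)=m_{\bar X}(f,e)$, so the value does not depend on $E$ either. We say that $X$ \emph{joins} $e$ to $f$ if $m_X(e,f)>0$. Each place is joined to finitely many places.

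\begin{lemma}\label{finite}
$X$ joins only finitely many pairs $(e,f)$ with $\chi(e)\neq\chi(f)$.
\end{lemma}
\begin{proof}
For each place $e$ of $N$ with $\chi(e)=1$, fix a tame saturated chart $E_e$. Say that an irreducible $N$--$N$ bimodule $L$ is \emph{located at} such a place $e$ if $E_eL\bar E_e$ contains $U\otimes1$ for some non-invertible irreducible $U$. Then $L\subset\bar E_e(U\otimes1)E_e$, so $E_{e'}L\bar E_{e'}$ is pointed for $e'\neq e$ by Lemma \ref{indep}. Thus $L$ is located at one place at most.

Suppose that $X$ joins $e$ to $f$, with $\chi(e)=1$ and $\chi(f)=0$. Put $E=E_e$ and $H=X\bar X$. Some irreducible summand of $EX$ is not tame, so $EH\bar E$ contains an irreducible $U\otimes Y$ with $U$ non-invertible. Hence $EH$ meets $(U\otimes1)E'$ for some irreducible $E'\subset(1\otimes Y)E$. As $E'$ is tame, (R1) gives
\[
\End\big((U\otimes1)E'\big)\simeq\Hom(\bar UU\otimes1,E'\bar E')=\mathbb C .
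\]
So $(U\otimes1)E'\subset EH$, and $U\bar U\otimes1\subset EH\bar H\bar E$. By (R1) again, $U\bar U$ has a non-invertible irreducible summand. Therefore one of the finitely many irreducible summands of $H\bar H$ is located at $e$.

This leaves finitely many $e$, hence finitely many pairs. For the pairs with $\chi(e)=0$ and $\chi(f)=1$, use $\bar X$.
\end{proof}

We can therefore define the \emph{flux} of an irreducible bimodule $X$ by
\[
\nu(X)=\sum_{e,f}m_X(e,f)\big(\chi(e)-\chi(f)\big).
\]

\begin{proposition}\label{flux}
The flux vanishes on invertible bimodules, and $\nu(Z)=\nu(X)+\nu(Y)$ if $Z\subset XY$. Moreover $\nu(X_0\otimes1_P)=1$ for every $II_1$ factor $P$.
\end{proposition}
\begin{proof}
If $X$ is invertible, a chart $E$ is tame if and only if $EX$ is. So $\nu(X)=0$.

Let $z\in\End(XY)$ project onto a copy of $Z$. Fix a chart $E\in e$ at each place of the left algebra of $X$, and a chart $G\in g$ at each place of the right algebra of $Y$. For a place $f$ of the middle algebra, let $q_f\in\End(EXY\bar G)$ be the projection onto
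\begin{equation}\label{sym}
\big[(EX)_f\,Y\bar G\big]=\big[EX\,\overline{(G\bar Y)_f}\,\big].
\end{equation}
The two sides agree because $[F\bar F']=0$ for charts $F,F'$ at different places. Define
\[
m(e,f,g)=w(e)w(g)\,\frac{\tr\big(q_f\,(1_E\times z\times1_{\bar G})\big)}{\tr z}\ \geq0 .
\]

We compute the three marginals. Since $\sum_fq_f=p_{EXY\bar G}$, the sum over $f$ is $m_Z(e,g)$. Next, $q_f=(p_{EX,f}\times1)\,p_{EXY\bar G}$. By Lemma \ref{coset},
\[
\sum_gm(e,f,g)=\frac{w(e)}{\tr z}\sum_g\tr\big((p_{EX,f}\times1_Y)\,p_{EXY,g}\,(1_E\times z)\big).
\]
Here $\sum_gp_{EXY,g}=1$, and $\tr_Y(z)=\tr z$ because $X$ is irreducible. So the sum over $g$ is $m_X(e,f)$. By \eqref{sym}, the same argument for the conjugates shows that the sum over $e$ is $m_Y(f,g)$.

Now sum the identity $\chi(e)-\chi(g)=(\chi(e)-\chi(f))+(\chi(f)-\chi(g))$ against $m$. All three sums converge absolutely by Lemma \ref{finite}, and we get $\nu(Z)=\nu(X)+\nu(Y)$.

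Finally let $X=X_0\otimes1_P$. The identity is a saturated tame chart of $A\otimes P$, at a place $e_0$. The bimodule $X$ is itself a saturated chart of $B\otimes P$, at a place $f_0$. These two places are joined only to each other, and $m_X(e_0,f_0)=1$. The charts at $f_0$ have the form $V\otimes Y$, so $\chi(f_0)=0$ by (R2). This pair contributes $1$.

No other pair contributes. Indeed, if $F$ is a tame chart of $A\otimes P$ outside $e_0$, then $FX\bar X\bar F$ is pointed, by Lemma \ref{indep} with $E=1$ and $U_0=X_0\bar X_0$. So all summands of $FX$ are tame. If $F$ is a tame chart of $B\otimes P$, the same lemma with $E=X$ and $U_0=1$ shows that all summands of $F\bar X$ are tame.
\end{proof}

\begin{theorem}\label{mu1}
There is a chemical potential $\mu$ with $\mu(X_0)=1$.
\end{theorem}
\begin{proof}
Cutting down by finite projections extends $\nu$ to bimodules over $II_\infty$ factors.

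Let $\M$ be of type $III_1$, with core $\tilde\M=\M\vee\{u_t:t\in\mathbb R\}$, a $II_\infty$ factor. We use Izumi's canonical extension $\rho\mapsto\tilde\rho$ of finite index endomorphisms to $\tilde\M$ \cite[Thm.\ 2.4, Prop.\ 2.5]{Iz}. It preserves composition and intertwiners, hence conjugates and finite index, and $\tilde\rho$ commutes with the dual action.

If $\rho$ is irreducible, so is $\tilde\rho$. Indeed, the finite dimensional algebra $\tilde\rho(\tilde\M)'\cap\tilde\M$ is spanned by eigenvectors $xu_t$ of the dual action, with $x\in\M$. Such an $x$ intertwines $\sigma_t\rho$ with $\rho$, so it is a multiple of a unitary. All powers of $xu_t$ are then non-zero eigenvectors. This forces $t=0$, and so $x\in\mathbb C$.

For a finite set $\Sigma$ of factors containing $A$ and $B$, put $\nu_\Sigma(X)=\nu(\tilde\rho_X)$, with $\rho_X$ as in \eqref{endo}. By Proposition \ref{flux}, this does not depend on the isomorphisms chosen, vanishes on invertible bimodules, and is additive for $Z\subset XY$.

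For $X=X_0$, the inclusion of cores is $A\otimes\tilde\M_\Sigma\subset B\otimes\tilde\M_\Sigma$, so $\nu_\Sigma(X_0)=1$. Once $\Sigma$ contains all the factors involved, $P\otimes\M_\Sigma\simeq\M_\Sigma$ gives $\nu_\Sigma(X\otimes1_P)=\nu_\Sigma(X)$. Hence $\nu_\Sigma(X\otimes Y)=\nu_\Sigma(X)+\nu_\Sigma(Y)$ for all large $\Sigma$.

The finite sets of isomorphism classes of factors form a directed set. Choose a linear functional on the space of real nets over this set that vanishes on eventually zero nets and takes the value $1$ on the constant net $1$. Applying it to $\Sigma\mapsto\nu_\Sigma(X)$ defines $\mu(X)$.
\end{proof}

\section{Quantum channels}
Let $\alpha:N\to M$ be a channel between factors, that is, a normal unital completely positive map whose bimodule $H_\alpha$ has finite index. Put $d(\alpha)=d(H_\alpha)$, and let $\xi\in H_\alpha$ be the cyclic unit vector given by a faithful normal input state $\f$. For an endomorphism $\rho$ we have $H_\rho={}_\rho L^2(M)$.

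By Proposition \ref{class}, an admissible Hamiltonian at temperature $T$ has the form
\[
-kT\big(\log\Delta_{H_\alpha}+\log d(\alpha)+\mu_{H_\alpha}\big).
\]
As in \cite[Thm.\ 3.2]{L18}, the modular term accounts for the entropy, and the remainder is the free energy:
\begin{equation}\label{free}
-F^\mu_{\alpha,\f}=kT\big(\log d(\alpha)+(\xi,\mu_{H_\alpha}\xi)\big).
\end{equation}
Longo's free energy is the case $\mu=0$.

\subsection{Lower bound for the free energy}
\begin{theorem}\label{bound}
Let $0\leq s\leq1$ and $\mu=s\mu_0$. For every channel $\alpha$ between factors and every input state,
\[
-F^\mu_{\alpha,\f}\geq(1-s)\,kT\log d(\alpha).
\]
In particular $-F^\mu_{\alpha,\f}\geq\frac{1-s}{2}\,kT\log2$ if $d(\alpha)>1$. This bound is attained, for all $s$ and $\f$, by an endomorphism of index $2$ of a type $III_1$ factor.
\end{theorem}
\begin{proof}
Theorem \ref{mu0} gives $\|(\mu_0)_{H_\alpha}\|\leq\log d(\alpha)$, and Jones' theorem gives $d(\alpha)\geq\sqrt2$ when $d(\alpha)>1$. For equality take $\rho_X$, with $X$ as in Proposition \ref{example} and $n=2$.
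\end{proof}

\subsection{The range of uniqueness}
\begin{theorem}\label{range}
Let $\lambda\in\{4\cos^2(\pi/n):n\geq3\}\cup[4,\infty)$.
\begin{itemize}
\item[\rm(i)] If $\lambda=4\cos^2(\pi/n)$ with $n$ odd, every admissible evolution equals $\sU$ on all bimodules of index $\lambda$. So $-F^\mu_{\alpha,\f}=\frac12kT\log\lambda$ for every $\mu$ and every channel of index $\lambda$ between factors.
\item[\rm(ii)] For every other $\lambda$, there is an irreducible endomorphism $\rho$ of index $\lambda$ of a non-injective type $III_1$ factor such that $F^\mu_{\rho,\f}$ takes all real values as $\mu$ runs over the chemical potentials.
\end{itemize}
\end{theorem}
\begin{proof}
(i) A bimodule $X$ of index $\lambda<4$ is irreducible. Its principal graph is a simply laced Dynkin diagram with Coxeter number $n$ \cite{EK}, and for odd $n$ this must be $A_{n-1}$. The last vertex is then a sub-bimodule $Z\subset(X\bar X)^{(n-3)/2}X$ of dimension $1$. By \eqref{chem}, $\mu(X)=\mu(Z)=0$.

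(ii) There are an irreducible $X$ of index $\lambda$ and a chemical potential $\mu$ with $\mu(X)\neq0$. For $\lambda=2,3$ this is Proposition \ref{example}, and in the other cases it is Theorem \ref{mu1}. Take $\rho=\rho_X$ and apply \eqref{free} to the real multiples of $\mu$. The factor $\M_\Sigma$ has a non-injective tensor factor, so it is not injective.
\end{proof}

\section{Appendix. Proof of Theorem \ref{rigid}}
In this section algebras are tracial and bimodules need not have finite index. We write $\e_L$ for the trace preserving expectation onto $L$. An $N$--$N$ bimodule is \emph{coarse} if it embeds in a multiple of $L^2(N)\otimes L^2(N)$.

For $D\subset M^t$ and $L\subset M$, the symbol $D\preceq_ML$ denotes Popa's intertwining relation \cite[Thm.\ 2.1]{P06}. It fails exactly when there are unitaries $u_n\in D$ with $\|\e_L(xu_ny)\|_2\to0$, entrywise, for all $x,y$ in a total subset of $M$. We use four standard facts.
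\begin{itemize}
\item[(I1)] Let $K\subset L\subset M$ be either $K\subset L\subset L*_KL_1$, or $P\subset N\otimes P\subset A\otimes P$ with $L^2(A)\ominus L^2(N)$ coarse. Suppose $D\not\preceq_MK$. If $D\preceq_ML$, the algebra generated by the normaliser of $D$ also intertwines into $L$. If $D\subset L$, then $D'\cap M\subset L$. See \cite[Thm.\ 1.1]{IPP} and \cite[Sect.\ 3]{P06}.
\item[(I2)] A property (T) subfactor of $(L_1*_KL_2)^t$ intertwines into $L_1$ or into $L_2$ \cite[Thm.\ 4.3]{IPP}.
\item[(I3)] If $N$ has the Haagerup property, a property (T) subfactor that intertwines into $N\otimes P$ intertwines into $P$. See \cite{P06b}.
\item[(I4)] For a finite index $M_1$--$M_2$ bimodule $W$ over $II_1$ factors, $D_1\preceq_WD_2$ implies $D_2'\cap M_2\preceq_{\bar W}D_1'\cap M_1$. Also, passing to a finite index subalgebra on either side does not affect intertwining. See \cite[Sect.\ 3 and Appendix]{V08}.
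\end{itemize}

\begin{lemma}\label{Q}
There are $II_1$ factors $R\subset Q_0\subset Q$ and $N\subset Q$ with the following properties. Every finite index $Q$--$Q$ bimodule is a multiple of $1_Q$. The subfactor $R$ is regular and irreducible in $Q$, and $Q_0$ has property \emph{(T)}. Finally, $N\simeq L(\mathbb F_\infty)$ and $L^2(Q)\ominus L^2(N)$ is coarse.
\end{lemma}
\begin{proof}
We use Vaes' construction \cite{V09} with a different second group. Let $\Gamma_0=SL(3,\mathbb Z)*_{\mathbb Z_3}\mathrm{Alt}_\infty$, which has no non-trivial finite dimensional unitary representation. It acts on the hyperfinite factor $R$ as in the proof of \cite[Thm.\ 1.1]{V09}. There $Q_0=R\rtimes SL(3,\mathbb Z)$ is a twisted group factor of $\mathbb Z^6\rtimes SL(3,\mathbb Z)$, so it has property (T).

Let $\Gamma_1$ be an infinite countable group with no non-trivial finite dimensional unitary representation, and not virtually isomorphic to $\Gamma_0$, to $\mathbb Z$ or to a non-trivial free product. By \cite[Thms.\ 1.2, 5.1, Lemma 4.1]{V09}, any outer action of $\Gamma_1$ on $R$ can be conjugated so that $\Gamma_0*\Gamma_1$ acts outerly and $Q=R\rtimes(\Gamma_0*\Gamma_1)$ has only trivial finite index bimodules.

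By \cite[Thm.\ 35.1]{Ol}, $\Lambda=\mathbb F_\infty$ is a proper subgroup of a simple group $\Gamma_1$ that is generated by any pair $x\in\Lambda\setminus\{1\}$, $y\notin\Lambda$. This group is infinite, simple and finitely generated, while $\Gamma_0$ is not finitely generated. With Malcev's theorem, this gives the conditions above.

The subgroup $\Lambda$ is malnormal. Indeed, if $\Lambda\cap g\Lambda g^{-1}\neq\{1\}$, the generation property forces $g\Lambda g^{-1}=\Lambda$, and then $g\in\Lambda$ by simplicity.

Let $\Gamma_1$ act by the Bernoulli shift and put $N=L(\Lambda)$. The part $(L^2(R)\ominus\mathbb C)\otimes\ell^2(\Lambda)$ of $L^2(Q)$ is coarse, because $\Lambda$ acts on $L^2(R)\ominus\mathbb C$ by a multiple of the regular representation. The part supported outside $\Lambda$ is coarse by malnormality.
\end{proof}

By \cite{PS}, every standard invariant is realised by an inclusion of factors isomorphic to $L(\mathbb F_\infty)$. So we can choose an irreducible inclusion $N=N_0\subset N_1$ of index $\lambda$ whose principal graph is
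\begin{equation}\label{graphs}
A_\infty\ \ (\lambda\geq4),\qquad A_{4m-1}\ \ (n=4m),\qquad D_{2m+2}\ \ (n=4m+2),
\end{equation}
where $m\geq2$; see \cite{P93,EK}. Let $(N_k)$ be its Jones tower, with Jones projections $e_k\in N_{k+1}$ and tracial completion $N_\infty$. Put
\[
C=N'\cap N_\infty,\qquad \bM=N_\infty*_{N\otimes C}(Q\otimes C).
\]

\begin{lemma}\label{tower}
There is a Jones tower of $II_1$ factors $A=A_0\subset B=A_1\subset A_2\subset\cdots$, with dense union in $\bM$ and with $Q\subset A$, such that:
\begin{itemize}
\item[\rm(i)] $\e_{A_k}(N_\infty)=N_k$ and $A_k=\mathrm{span}\,N_kA$;
\item[\rm(ii)] $L^2(A)\ominus L^2(N)$ is coarse, and $N'\cap A_k=A'\cap A_k=N'\cap N_k$;
\item[\rm(iii)] $A$ is generated by the elements $\e_A(xqy)$, with $q\in Q$ and $x,y\in\bigcup N_k$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $S\supset N_\infty$ be Popa's symmetric enveloping algebra \cite[Sect.\ 1]{P99}. The algebras $T_k=N_k'\cap S$ form a Jones tunnel, with $T_k'\cap S=N_k$ and $e_kT_{k-1}e_k=T_{k+1}e_k$.

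The expectation onto $N\otimes T_0$ is the projection onto the trivial isotypic part of the $N$--$N$ bimodule $L^2(S)$. So it maps $N_\infty$ into $N\otimes C$, and $\bM$ embeds in $S*_{N\otimes T_0}(Q\otimes T_0)$. Put $A_k=T_k'\cap\bM$. This algebra contains $Q$ and $N_k$, so the union is dense. Averaging over the unitaries of $T_k$ gives $\e_{A_k}(N_\infty)=N_k$, and in particular $\e_{A_k}(e_k)=\lambda^{-1}$.

Let $k\geq1$, $x\in A_k$ and $y=e_kxe_k$. The projections $e_k,e_{k+1},\dots$ generate a $II_1$ factor inside $T_{k-1}\cap N_\infty$. Choose partial isometries $v_j$ in it with $v_1=e_k$, $v_j^*v_j\leq e_k$ and $\sum v_jv_j^*=1$. Since $y$ commutes with $e_kT_{k-1}e_k$, the element $a=\sum v_jyv_j^*$ lies in $A_{k-1}$, and $ae_k=y$. For $b\in A_{k-1}$ we have $\tau(bae_k)=\tau(bxe_k)$, so $\tau(ba)=\tau(bx)$. Hence
\[
e_kxe_k=\e_{A_{k-1}}(x)e_k .
\]
If $(m_i)$ is a Pimsner--Popa basis of $N_k$ over $N_{k-1}$, then $xe_k=\sum m_i\e_{A_{k-1}}(m_i^*x)e_k$. Applying $\e_{A_k}$ shows that $(m_i)$ is also a basis of $A_k$ over $A_{k-1}$. This proves (i), and shows that $A_{k+1}$ is the basic construction for $A_{k-1}\subset A_k$.

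For (ii), note that $L^2(N_\infty)=\bigoplus V\otimes K_V$, where the $V$ are irreducible $N$--$N$ bimodules and $C$ acts on the multiplicity spaces $K_V$. Since $L^2(Q)\ominus L^2(N)$ is coarse, the decomposition into reduced words embeds $L^2(\bM)\ominus L^2(N_\infty)$ in a bimodule of the form
\[
L^2(N_\infty)\otimes_CH=\bigoplus V\otimes(K_V\otimes_CH).
\]
This is coarse over $N$, and by (i) it contains $L^2(A)\ominus L^2(N)$. It also follows that $N'\cap A_k=N'\cap N_k$, an algebra which lies in $T_0$ and so commutes with $A$. In particular each $A_k$ is a factor.

For (iii), let $D\supset N$ be the algebra generated by these elements. If $y\in N_k$ and $(m_i)$ is a basis of $N_k$ over $N$, then
\begin{equation}\label{expand}
qy=\sum m_i\,\e_A(m_i^*qy).
\end{equation}
So the closed span of $N_\infty D$ is invariant under $Q$ and $N_\infty$, and equals $L^2(\bM)$. Applying $\e_A$ gives $D=A$.
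\end{proof}

Thus $A\subset B$ is irreducible, with index $\lambda$ and principal graph \eqref{graphs}. Let $\C$ be the class of $A$--$A$ bimodules contained in finite multiples of the $L^2(A_k)$. The equality $N'\cap A_{2k}=A'\cap A_{2k}$ says that
\begin{equation}\label{full}
\text{every $N$--$A$ or $A$--$N$ intertwiner between members of $\C$ is an $A$--$A$ intertwiner.}
\end{equation}

\begin{lemma}\label{descent}
Let $P$ be a $II_1$ factor or $\mathbb C$.
\begin{itemize}
\item[\rm(i)] If $D\subset(A\otimes P)^t$ and $D\preceq_{\bM\otimes P}N_\infty\otimes P$, then $D\preceq_{A\otimes P}N\otimes P$.
\item[\rm(ii)] If $D\subset A^t$ and $D\preceq_\bM Q\otimes C$, then $D\preceq_{A_k}Q$ for some $k$.
\item[\rm(iii)] Let $D\subset(A\otimes P)^t$ be a property \emph{(T)} subfactor with $D\not\preceq_{A\otimes P}P$. Then, inside $\bM\otimes P$, $D$ intertwines into $Q\otimes C\otimes P$ and not into $N_\infty\otimes P$.
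\item[\rm(iv)] $Q_0'\cap A=\mathbb C$ and $A\not\preceq_\bM Q\otimes C$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The sets $N_\infty A$ and $AN_\infty$ are total in $\bM$, and $\e_{N_\infty}$ restricts to $\e_N$ on $A$. Apply Popa's criterion.

(ii) The expectation onto $A\otimes C$ projects onto the trivial isotypic part of the $A$--$A$ bimodule $L^2(\bM)$. Hence $\e_{Q\otimes C}(A_k)\subset Q\otimes(A'\cap A_k)$. Popa's criterion gives $D\preceq_{A_k}Q\otimes(A'\cap A_k)$ for some $k$, and $A'\cap A_k$ is finite dimensional.

(iii) This follows from (i), (I3) and (I2).

(iv) By (iii) and (I1), $Q_0'\cap\bM=Q_0'\cap(Q\otimes C)=C$, and $C\cap A=\mathbb C$.

Suppose that $A\preceq_\bM Q\otimes C$. By (ii) and \eqref{full}, a non-zero member of $\C$ has finite right dimension over $Q$, so $[A:Q]<\infty$. Since $Q'\cap A=\mathbb C$, Lemma \ref{Q} forces $A=Q$. But $Q$ has no proper irreducible finite index extension, whereas $A$ has one.
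\end{proof}

\begin{lemma}\label{all}
Every finite index $A$--$A$ bimodule $X$ belongs to $\C$.
\end{lemma}
\begin{proof}
\emph{Step 1.} Let $K\neq0$ be a $Q$--$A$ bimodule of finite right dimension, given by $\psi:Q\to A^t$. By Lemma \ref{descent}(iii), $\psi(Q_0)$ intertwines into $Q\otimes C$, and hence so does $\psi(R)$.

Moreover $\psi(R)\not\preceq_\bM N\otimes C$. Otherwise Lemma \ref{descent}(i) and (I1) would give $\psi(Q)\preceq_AN$, against (I3). So (I1) and Lemma \ref{descent}(ii) give $\psi(Q)\preceq_{A_k}Q$ for some $k$.

We obtain $\theta:Q\to Q^s$ and a non-zero partial isometry $v$ over $A_k$ with $\psi(x)v=v\theta(x)$, and we may assume that $\e_Q(v^*v)$ has full support. Let $H$ be the $Q$--$Q$ bimodule of $\theta$. It has finite right dimension and embeds in $K\otimes_AL^2(A_k)$. Also $\eta\mapsto\e_A(v\eta)$ is a non-zero $Q$--$A$ intertwiner
\begin{equation}\label{map}
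H\otimes_QL^2(A_k)\to K .
\end{equation}
By maximality, $K$ embeds in a sum $\bigoplus H_i\otimes_QL^2(\bM)$, with each $H_i$ of finite right dimension.

\emph{Step 2: as a $Q$--$A$ bimodule, $X$ is isomorphic to a member of $\C$.} Take $K\subset X$ in Step 1. Then $H$ embeds in $X'=X\otimes_AL^2(A_k)$. Applying Step 1 to $\bar X'$, we see that $X'$ embeds, as a $Q$--$Q$ bimodule, in $\bigoplus L^2(\bM)\otimes_Q\bar H_i$.

Now $L^2(\bM)$ is the sum of a multiple of $1_Q$ and a bimodule of the form $L^2(Q)\otimes_NH'$. Since $Q\not\preceq_QN$, a bimodule of the latter form has no non-zero sub-bimodule of finite right dimension. So $H$ embeds in a sum of copies of the $\bar H_i$, which have finite left dimension. Therefore $H$ is a sum of finite index bimodules, hence a multiple of $1_Q$.

By \eqref{map} and \eqref{full}, $K$ contains a $Q$--$A$ copy of an irreducible member of $\C$. Such members have right dimension at least $1$, so finitely many of them exhaust $X$.

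\emph{Step 3: every $N$--$A$ intertwiner $T:L^2(A)\to X$ is an $A$--$A$ intertwiner.} Put $\xi=T1$. By Lemma \ref{tower}(i), $L^2(A_k)=L^2(N_k)\otimes_NL^2(A)$. So $1\times T$ is an $N$--$A$ intertwiner from $L^2(A_k)$ to
\[
L^2(N_k)\otimes_NX=L^2(A_k)\otimes_AX .
\]
By Step 2 and \eqref{full}, it commutes with $Q$. In view of \eqref{expand}, this means that
\[
\sum m_i\otimes\xi\,\e_A(m_i^*qy)=\sum m_i\otimes\e_A(m_i^*qy)\,\xi,\qquad q\in Q,\ y\in N_k .
\]
For $x\in N_k$, apply the map $m\otimes\eta\mapsto\e_N(xm)\eta$. As $\xi$ is $N$-central, we find that $\xi$ commutes with $\e_A(xqy)$. By Lemma \ref{tower}(iii), $\xi$ is $A$-central.

To conclude, let $X$ be irreducible, and isomorphic to $Y\in\C$ as a $Q$--$A$ bimodule. Then $X\bar Y$ contains $L^2(A)$ as a $Q$--$A$ bimodule, and so as an $A$--$A$ bimodule by Step 3. Hence $X\subset Y$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{rigid}.}
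The factors $A$ and $B$ contain $Q_0$, so they are not injective. By Lemma \ref{all} and Frobenius reciprocity, the irreducible finite index $A$--$A$ and $A$--$B$ bimodules are the even and the odd vertices of the graph \eqref{graphs}.

For $A_\infty$ and $D_{2m+2}$, only the root has dimension $1$. In particular the two tips of $D_{2m+2}$ have dimension $1/(2\sin\frac\pi n)>1$. So (R1) and (R2) hold in these cases.

For $A_{4m-1}$, the vertices are $V_0,\dots,V_{4m-2}$, only the two end vertices are invertible, and
\[
V_j\bar V_j=V_0\oplus V_2\oplus\cdots\oplus V_{2\min(j,\,4m-2-j)} .
\]
The vertex $V_{4m-2}$ occurs only for the odd value $j=2m-1$, which gives (R1). The non-invertible $V_2$ occurs for every odd $j$, which gives (R2).

We turn to (R3). By (I4) and $Q_0'\cap A=\mathbb C$,
\[
Q_0\preceq_WP\ \Rightarrow\ A\preceq_{\bar W}P'\ \Rightarrow\ Q_0\preceq_{\bar W}P'\ \Rightarrow\ A\preceq_WP .
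\]
Suppose that $A\not\preceq_WP$, so that all these relations fail. View $W$ as a finite index inclusion $A\otimes P'\subset(A\otimes P)^t$. Lemma \ref{descent}(iii) applies to the left copy of $Q_0$. As $P'$ commutes with that copy, (I1) gives $P'\preceq Q\otimes C\otimes P$ inside $\bM\otimes P$.

The normaliser of $P'$ generates a finite index subalgebra of $(A\otimes P)^t$. By Lemma \ref{descent}(iv), this subalgebra does not intertwine into $Q\otimes C\otimes P$, hence not into $N\otimes P$ either. Using (I1), Lemma \ref{descent}(i) and (I1) again, we get in turn
\[
P'\preceq_{\bM\otimes P}N\otimes C\otimes P,\qquad P'\preceq_{A\otimes P}N\otimes P,\qquad P'\preceq_WP .
\]
By (I4), $A\preceq_{\bar W}A$. The same argument for $\bar W$ gives $A\preceq_WA$.

The closed span of the $A$--$A$ sub-bimodules of finite right dimension is invariant under $P'$ and $P$, so it is all of $W$. Since $W$ also has a non-zero $A$--$A$ sub-bimodule of finite left dimension, it contains an irreducible finite index $A$--$A$ bimodule $U$. The $U$-isotypic part is again invariant under $P'$ and $P$. Hence $W=U\otimes Y$. \qed

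\section{Final comments}
Longo observes in a footnote of \cite{L18} that, in the presence of a chemical potential, the free energies of a channel and of its transpose should be averaged. Theorem \ref{range} shows that this precaution, or the symmetry condition of \cite[Prop.\ 2.4]{L18}, cannot be omitted.

An admissible evolution extends to algebras with finite dimensional centres by central decomposition. We have stated the bounds for factors because there is no gap in that generality, even for $\mu=0$. Consider the channel $\mathbb C\oplus M_2(\mathbb C)\to\mathbb C$ given by $(c,x)\mapsto(1-\delta)c+\delta\,\tau(x)$, with $0<\delta<1$ and $\tau$ the normalised trace. The two central summands of its bimodule have dimensions $1$ and $2$, and $\xi$ gives them the weights $1-\delta$ and $\delta$. So \cite[Thm.\ 3.2]{L18} yields $-F=\delta\,kT\log2$. The bound in \cite[Cor.\ 3.4]{L18} therefore needs a further hypothesis, for instance that both algebras are factors.

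\section{Outlook}
All bimodules over an injective factor are weakly equivalent, so $\mu_0$ vanishes on bimodules between injective factors. Our examples thus leave untouched the injective type $III_1$ factor of Quantum Field Theory, and we do not decide whether a chemical potential can be non-zero on its endomorphisms. It would also be interesting to know whether every chemical potential with $|\mu|\leq\log d$ is a multiple of $\mu_0$.

\end{document}
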